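\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eopt}{E^{\rm opt}}
\newcommand{\Elin}{E^{\rm lin}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal Identification in the Disc Algebra\\ and the Cost of Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

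\begin{document}
\maketitle

\begin{abstract}
This article studies the recovery of a transfer function in the disc algebra from $m$ linear measurements, when the function is known to lie near a given finite-dimensional space. For samples on the torus, Ettehad and Foucart found an optimal algorithm for estimating one value of the function, and this algorithm is linear. We extend their theorem to the identification of the whole function from arbitrary measurements, where linear algorithms cease to be optimal. Our main result is that the best linear identification error is at most $(1/\pi+o(1))\ln m$ times the largest optimal estimation error, and that the constant $1/\pi$ cannot be lowered. For polynomials of degree less than $n$ and equispaced samples, we determine the linear and the nonlinear performances up to additive constants. When $m-n\sim n^\theta$, they are asymptotically equal exactly for $\theta\le 1/(1+e^{4\mathsf G/\pi})=0.2375\ldots$, where $\mathsf G$ is Catalan's constant.
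\end{abstract}

\noindent{\it Key words and phrases:} optimal recovery, system identification, disc algebra, linear algorithms, conjugate functions.

\noindent{\it AMS classification:} 93B30, 41A65, 46J15, 30H50.

\section{Background and Motivation}

In worst-case system identification, as formulated in \cite{HJN}, a stable linear system is represented by its transfer function. This function has to be reconstructed from finitely many measurements and from a prior assumption. Robust control requires the error to be small at all frequencies, and it requires the reconstruction to be stable and causal as well. The natural space for both the unknown and its reconstruction is therefore the disc algebra.

One convenient prior assumption is that the unknown is well approximated by a given subspace. For such approximability models, optimal algorithms are known in three situations: full recovery in Hilbert spaces \cite{BCDDPW}, estimation of a linear functional \cite{DFPW}, and full recovery of continuous functions from point values when the subspace contains the constants \cite{DFPW,Fou}. In all three, the algorithms are linear. Ettehad and Foucart \cite{EF} brought these models to system identification. They solved the identification problem in $\cH_2$. In the disc algebra, they solved the problem of estimating one value from samples on the torus. For identification in the disc algebra, the available results are, to our knowledge, those valid in every Banach space: a nonlinear algorithm is optimal within a factor $2$ \cite{DPW}, and projection estimates bound the loss caused by linearity by the order $\sqrt m$, where $m$ is the number of measurements (see \cite{CW}).

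The difficulty is that optimal estimates of the individual values need not form an analytic function. A related obstruction is familiar from noisy identification, where no linear algorithm converges robustly \cite{Par,CG} and two-stage nonlinear methods are used instead \cite{HJN,GK}. Our purpose is to measure this obstruction precisely for approximability models. We show that its largest possible effect, over all subspaces and all types of linear measurements, is a factor $(1/\pi+o(1))\ln m$. The proof draws on the Banach space theory of the disc algebra developed by Bourgain \cite{Bou} and Kislyakov \cite{Kis}.

Section~\ref{SecPF} fixes the notation and recalls the results to be improved. Section~\ref{SecGen} treats arbitrary measurements and contains the main theorem. Section~\ref{SecTorus} treats samples on the torus. There we prove that the main theorem is sharp and we analyze polynomial models. Section~\ref{SecConc} lists questions that remain open. Two longer proofs are postponed to the appendix.

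\section{Problem Formulation}
\label{SecPF}

Let $\bD$ be the open unit disc, $\bT$ its boundary, and $\sigma$ the normalized Lebesgue measure on $\bT$. The disc algebra $\cA$ consists of the functions analytic on $\bD$ and continuous on $\overline\bD$, with the uniform norm $\|\cdot\|$. We write $e_z$ for the evaluation at $z$ and $\cP_n$ for the polynomials of degree less than $n$. Constants implied by $O(\cdot)$ are absolute.

An unknown $F\in\cA$ is observed through $\cL F=(\ell_1(F),\ldots,\ell_m(F))$, where $\ell_1,\ldots,\ell_m\in\cA^*$ are linearly independent. It is assumed to belong to
\[
\cK(\eps)=\{F\in\cA:\dist(F,\cV)\le\eps\},
\]
where $\cV\ne\{0\}$ is a subspace of $\cA$. We suppose that $\cV\cap\ker\cL=\{0\}$, since otherwise every algorithm has infinite error. The optimal identification performance is
\[
\Eopt=\inf_{A:\bC^m\to\cA}\ \sup_{F\in\cK(1)}\|F-A(\cL F)\|,
\]
and $\Elin$ denotes the same infimum taken over linear maps $A$. By homogeneity, the corresponding errors over $\cK(\eps)$ are $\eps\Eopt$ and $\eps\Elin$. The compatibility indicators are
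\[
\mu(z)=\sup_{F\in\ker\cL\setminus\{0\}}\frac{|F(z)|}{\dist(F,\cV)},
\qquad
\mu=\sup_{z\in\bT}\mu(z).
\]
The following facts are known.
\begin{enumerate}[(i)]
\item One has $\mu\le\Eopt\le2\mu$, see \cite{DPW}.
\item The least worst-case error over $\cK(1)$ in estimating $F(z)$ is $\mu(z)$. It equals the minimum of $\|e_z-\sum_ka_k\ell_k\|_{\cA^*}$ over the vectors $a\in\bC^m$ such that $\sum_ka_k\ell_k(V)=V(z)$ for all $V\in\cV$, see \cite{DFPW} and \cite[Appendix]{EF}. If $\ell_k=e_{\zeta_k}$ and $z,\zeta_1,\ldots,\zeta_m$ are distinct points of $\bT$, then $\mu(z)=1+\min\|a\|_1$ under the same constraint \cite[Theorem~3]{EF}.
\item For $\cV=\cP_n$ and equispaced points on $\bT$, one has $\mu-2\asymp\ln\frac{m}{m-n+1}$, see \cite[Proposition~5]{EF}, which rests on \cite{RS}.
\end{enumerate}

We make three contributions. Theorem~\ref{ThmExact} carries (ii) from estimation to identification and from samples to arbitrary measurements, giving exact expressions for $\Eopt$ and $\Elin$. Theorem~\ref{ThmMain}, the main result, determines the largest possible ratio $\Elin/\mu$ asymptotically. Theorem~\ref{ThmPoly} evaluates $\Eopt$ and $\Elin$ in the setting of (iii) up to additive constants, and shows that no other points on $\bT$ do asymptotically better for linear algorithms.

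\section{Optimal Identification from Arbitrary Measurements}
\label{SecGen}

The measurements define two norms on $\bC^m$,
\[
\|y\|_\cL=\inf\{\|F\|:\cL F=y\},
\qquad
\|a\|_*=\Big\|\sum_{k=1}^ma_k\ell_k\Big\|_{\cA^*},
\]
which are dual for the pairing $\langle a,y\rangle=\sum_ka_ky_k$. We write $Y=(\bC^m,\|\cdot\|_\cL)$. We also fix measures on $\bT$ that represent $\ell_1,\ldots,\ell_m$, and we let $Z$ be the countable set of their atoms. For evaluations at points of $\bT$, the two norms are the $\ell_\infty$- and $\ell_1$-norms by the Rudin--Carleson theorem, and $Z$ can be taken to be the set of these points. For evaluations inside $\bD$ and for impulse-response samples, one can take $Z=\emptyset$.

\subsection{Optimal performance and algorithms}

We replace the Rudin--Carleson argument of \cite{EF} by the next lemma, which is a form of the known Daugavet property of $\cA$ (see \cite{Woj}).

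\begin{lem}
\label{LemPeak}
Let $z\in\bT\setminus Z$. Then $\|ce_z+\sum_ka_k\ell_k\|_{\cA^*}=|c|+\|a\|_*$ for all $c\in\bC$ and $a\in\bC^m$. Consequently, if $|w|<\eps$ and $\|y\|_\cL<\eps$, there is $H\in\cA$ with $\|H\|<\eps$, $H(z)=w$, and $\cL H=y$.
\end{lem}

\begin{proof}
The functions $\phi_j(u)=((1-\bar zu)/2)^{1/j}$ belong to $\cA$, vanish at $z$, and tend to $1$ on $\bT\setminus\{z\}$. From $|\phi_j|\le1$ and $|\arg\phi_j|\le\pi/(2j)$ we get $|\phi_j|+|1-\phi_j|\le1+\pi/(2j)$. Given $\|F\|\le1$ and $|w|=1$, set $F_j=\phi_jF+(1-\phi_j)w$. Then $\|F_j\|\le1+\pi/(2j)$ and $F_j(z)=w$, while $\cL F_j\to\cL F$ by dominated convergence. The norm in question is thus at least $|cw+\langle a,\cL F\rangle|$, whose supremum is $|c|+\|a\|_*$. The reverse inequality is clear. So the map $H\mapsto(H(z),\cL H)$ into $\bC\oplus_\infty Y$ has an isometric adjoint, and it therefore sends the open unit ball onto the open unit ball.
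\end{proof}

We call $a=(a_1,\ldots,a_m)\in\cA^m$ \emph{feasible} if $\sum_k\ell_k(V)\,a_k=V$ for all $V\in\cV$. Feasible vectors exist because $\cL$ is injective on $\cV$. We also set $S(y)=\{V\in\cV:\|y-\cL V\|_\cL\le1\}$.

\begin{thm}
\label{ThmExact}
For arbitrary $\cL$ and $\cV$, one has
\begin{align}
\mu&=1+\eta,\qquad\text{where }\eta=\max_{V\in S(0)}\|V\|,\label{EqMu}\\
\Eopt&=1+\sup_{y:\,S(y)\ne\emptyset}\ \inf_{G\in\cA}\ \max_{V\in S(y)}\|V-G\|\ \le\ 2\mu-1,\label{EqOpt}\\
\Elin&=1+\inf_{a\text{ feasible}}\ \max_{z\in\bT}\|a(z)\|_*.\label{EqLin}
\end{align}
If the infima are achieved within $\delta>0$, then the maps $y\mapsto G$ and $y\mapsto\sum_ky_ka_k$ have errors over $\cK(1)$ at most $\Eopt+\delta$ and $\Elin+\delta$, respectively.
\end{thm}

\begin{proof}
Let $S(y)\neq\emptyset$, $G\in\cA$, and $\eps>1$. We claim that
\begin{equation}
\label{EqSandwich}
\sup_{F\in\cK(1),\,\cL F=y}\|F-G\|\le1+\max_{V\in S(y)}\|V-G\|\le\sup_{F\in\cK(\eps),\,\cL F=y}\|F-G\|.
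\end{equation}
The first inequality holds because a best approximant from $\cV$ to any $F\in\cK(1)$ lies in $S(\cL F)$. For the second one, take $V\in S(y)$ and $z\in\bT\setminus Z$. Lemma~\ref{LemPeak} provides $H$ with $\|H\|<\eps$ and $\cL H=y-\cL V$, such that $H(z)$ is unimodular and has the argument of $V(z)-G(z)$. Then $F=V+H$ lies in $\cK(\eps)$, has data $y$, and satisfies $|F(z)-G(z)|=1+|V(z)-G(z)|$. Since $\bT\setminus Z$ is dense in $\bT$, the claim follows.

With $y=0$ and $G=0$, \eqref{EqSandwich} reads $\mu\le1+\eta\le\eps\mu$, and letting $\eps\to1$ gives \eqref{EqMu}. Taking instead the infimum over $G$ and the supremum over $y$ gives the equality in \eqref{EqOpt}. Any choice $G\in S(y)$ bounds the maximum there by $2\eta$, whence $\Eopt\le2\mu-1$.

A linear map $A(y)=\sum_ky_ka_k$ has finite error only if $a$ is feasible, because $\cK(1)$ contains $\cV$. In this case the error is
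\[
\|{\rm Id}-A\cL\|_{\cA\to\cA}=\sup_{z\in\bT\setminus Z}\Big\|e_z-\sum_ka_k(z)\ell_k\Big\|_{\cA^*}=1+\max_{z\in\bT}\|a(z)\|_*,
\]
by Lemma~\ref{LemPeak}. This proves \eqref{EqLin} and, together with \eqref{EqSandwich}, the last assertion.
\end{proof}

\begin{rk}
By (ii) and Lemma~\ref{LemPeak}, $\mu(z)=1+\min\|a\|_*$ for every $z\in\bT\setminus Z$, under the constraint of~(ii). This contains \cite[Theorem~3]{EF}. The convex program \eqref{EqLin} asks for weights at all $z$ simultaneously, with the extra requirement that they depend analytically on $z$.
\end{rk}

\subsection{The cost of linearity}

The effect of this requirement is controlled by the conjugation operator, which sends $k=\sum_j\hat k(j)z^j$ to $\tilde k=-i\sum_j{\rm sgn}(j)\hat k(j)z^j$. For $1<p<\infty$, let $h_p(Y)$ be its norm on $L_p(\bT;Y)$. The following estimate is proved in the appendix. A bound of order $\ln m$ is within reach of the methods of \cite{Bou,Kis}; what we need is the exact leading constant.

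\begin{prop}
\label{PropConj}
For every integer $p\ge2$, there is $m_0(p)$ such that, for all $m\ge m_0(p)$ and all $\cL$,
\[
h_p(Y)\le\frac{p+3}{(p-1)\cos^3(3\pi/(4p))}\cdot\frac2\pi\ln m .
\]
\end{prop}

We can now state the main result.

\begin{thm}
\label{ThmMain}
As $m\to\infty$,
\begin{equation}
\label{EqMain}
\sup_{\cL,\cV}\frac{\Elin}{\mu}=\Big(\frac1\pi+o(1)\Big)\ln m,
\end{equation}
where the supremum runs over all choices of $m$ linear measurements and all spaces $\cV$ as in Section~\ref{SecPF}. In particular, $\Elin\le(1/\pi+o(1))\ln m\cdot\Eopt$ uniformly in $\cL$ and $\cV$, and the order $\ln m$ in this inequality cannot be improved.
\end{thm}

\begin{proof}
The lower bound in \eqref{EqMain} and the last assertion follow from Proposition~\ref{PropSharp} below. For the upper bound, it suffices to prove that
\begin{equation}
\label{EqLift}
\Elin\le1+\Big(1+\frac12h_p(Y)\Big)\eta,\qquad1<p<\infty.
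\end{equation}
Indeed, one then uses \eqref{EqMu} and Proposition~\ref{PropConj}, lets $m\to\infty$, and finally lets $p\to\infty$. The proof of \eqref{EqLift} uses duality and outer factorization, as is customary for analytic liftings (see e.g.\ \cite{Kis,Kou}).

Let $U=\cL(\cV)\subseteq Y$, let $N\subseteq Y^*$ be its annihilator, and fix a feasible $f$. Then
\begin{equation}
\label{EqOnU}
|\langle f(z),y\rangle|\le\eta\,\|y\|_\cL\qquad\text{for }y\in U,\ z\in\bT.
\end{equation}
The feasible vectors are the $f-g$ with $g\in\cA^m$ taking values in $N$. If $g$ is merely in $\cH_\infty(N)$, the dilates $g_r=g(r\,\cdot)$ satisfy $\|f-g_r\|\le\|f-f_r\|+\|f-g\|$ in $L_\infty(\bT;Y^*)$, and $\|f-f_r\|\to0$ as $r\to1$. Hence $\Elin-1$ is the distance from $f$ to $\cH_\infty(N)$. As this subspace is weak$^*$ closed,
\[
\Elin-1=\sup\Big\{\Big|\int\langle f,h\rangle\,d\sigma\Big|:\ \|h\|_{L_1(Y)}\le1,\ h\text{ annihilates }\cH_\infty(N)\Big\}.
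\]
Take such an $h$ and $\delta>0$. With $p'=p/(p-1)$, let $\varphi$ be an outer function of modulus $(\|h(z)\|_\cL+\delta)^{1/p'}$ on $\bT$, and put $k=h/\varphi$. Then $\|\varphi\|_{p'}\|k\|_{L_p(Y)}\le1+\delta$. Testing $h$ against $z^j\varphi^{-1}b$, for $b\in N$ and $j\ge0$, shows that $\hat k(-j)\in U$. Therefore
\[
k_-=\sum_{j\le0}\hat k(j)z^j=\tfrac12\big(k-i\tilde k+\hat k(0)\big)
\]
takes its values in $U$ almost everywhere. Since $\varphi f\in\cH_{p'}(Y^*)$ and $k-k_-$ has only positive frequencies, \eqref{EqOnU} gives
\[
\Big|\int\langle f,h\rangle\,d\sigma\Big|=\Big|\int\varphi\,\langle f,k_-\rangle\,d\sigma\Big|
\le\eta\,\|\varphi\|_{p'}\|k_-\|_{L_p(Y)}\le(1+\delta)\Big(1+\frac12h_p(Y)\Big)\eta .
\]
Letting $\delta\to0$ proves \eqref{EqLift}.
\end{proof}

\section{Optimal Identification from Frequency Responses}
\label{SecTorus}

In this section, $\ell_k=e_{\zeta_k}$ for distinct points $\zeta_1,\ldots,\zeta_m\in\bT$, and $1\le n\le m$. The points are called equispaced when they are the $m$th roots of unity. We put $\omega(u)=\prod_k(1-\bar\zeta_ku)$.

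\subsection{Lower bounds and an extremal model}

Our lower bounds come from splitting $\|a\|_1$ according to the distance between $z$ and the $\zeta_k$. With $P_r(v)=(1-r^2)/|1-rv|^2$ denoting the Poisson kernel, define for $a\in\bC^m$, $z\in\bT$, and $x>0$
\[
\Pi_x(a,z)=\sum_{k=1}^m|a_k|\,|z-\zeta_k|\,P_{e^{-x}}(\bar z\zeta_k),
\qquad
d\nu(x)=\frac{dx}{2\sinh(x/2)} .
\]
Part (b) below bounds weights through residues and values of $\omega$ away from $\bT$. A related device is used for Lagrange interpolation in \cite{Tao}.

\begin{lem}
\label{LemScales}
\begin{enumerate}[(a)]
\item One has $\int_0^\infty\Pi_x(a,z)\,d\nu(x)\le\pi\|a\|_1$.
\item If $\sum_ka_k\zeta_k^j=z^j$ for $0\le j<n$, then, with $r=e^{-x}$,
\[
\Pi_x(a,z)\ge(1-r^n)\,r^{(m-n)/2}\,\frac{|\omega(z)|}{|\omega(rz)|}.
\]
\item Let $a\in\cA^m$ and $\Psi\in\cA$ satisfy $\sum_ka_k(z)\zeta_k^j=\Psi(z)z^j$ for $0\le j<n$ and $z\in\bT$. For $1\le s\le n$, there is $\Gamma\in\cA$ such that
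\[
\Gamma(0)=\Psi(0)\big(\ln s+O(1)\big),
\qquad
|\Gamma(z)|\le\int_{1/s}^1\Pi_x(a(z),z)\,d\nu(x)\quad\text{for }z\in\bT.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $v\in\bT\setminus\{1\}$, the substitution $y=2\sinh(x/2)$ gives
\[
\int_0^\infty P_{e^{-x}}(v)\,d\nu(x)=\int_0^\infty\frac{2\,dy}{y^2+|1-v|^2}=\frac\pi{|1-v|}.
\]

(b) We may assume that $\omega(z)\ne0$. Put $c_k=a_k(z-\zeta_k)$. Then $\sum_kc_k\zeta_k^j=0$ for $0\le j\le n-2$, so $\sum_kc_k/(u-\zeta_k)$ vanishes to order at least $n$ at infinity. It also equals $1$ at $u=z$. It can thus be written as $Q_0/\omega$, with $\deg Q_0\le m-n$ and $Q_0(z)=\omega(z)$. Replace each factor $u-\xi$ of $Q_0$ with $|\xi|<1$ by $1-\bar\xi u$. The resulting polynomial $Q$ has degree at most $m-n$, has no zero in $\bD$, and satisfies $|Q|=|Q_0|$ on $\bT$. Hence $f=Q/\omega=\sum_kc_k'/(u-\zeta_k)$ with $|c_k'|=|c_k|$, and
\[
|f(rz)-f(z/r)|=\Big|\sum_kc_k'\frac{z(1-r^2)}{(rz-\zeta_k)(z-r\zeta_k)}\Big|\le\Pi_x(a,z).
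\]
For $|\xi|\ge1$, we have
\[
|rz-\xi|^2-|z-r\xi|^2=(1-r^2)(|\xi|^2-1)\ge0,
\qquad
|rz-\xi|^2-r|z-\xi|^2=(1-r)(|\xi|^2-r)\ge0 .
\]
Multiplying over the zeros of $Q$ yields $|Q(z/r)|\le r^{-(m-n)}|Q(rz)|$ and $|Q(rz)|\ge r^{(m-n)/2}|\omega(z)|$. Since $|\omega(z/r)|=r^{-m}|\omega(rz)|$, the first bound gives $|f(z/r)|\le r^n|f(rz)|$. So $\Pi_x(a,z)\ge(1-r^n)|f(rz)|$, and the second bound finishes the proof.

(c) For $r=e^{-x}$ and $v\in\bT$, let $\psi(v)=(1-r^nv^n)P_r(v)$ and $\chi(v)=(1-\bar v)\psi(v)/(1+r^n)$. Then $|\chi(v)|\le|1-v|P_r(v)$. From $\hat\psi(j)=r^{|j|}-r^{n+|j-n|}$, we see that $\hat\chi(j)=0$ for $j\ge n$ and that $\sum_{j=0}^{n-1}\hat\chi(j)=\hat\psi(0)/(1+r^n)=1-r^n$. Therefore, on $\bT$,
\[
\Gamma_x(z):=\sum_ka_k(z)\chi(\bar z\zeta_k)=(1-r^n)\Psi(z)+\sum_{j\ge1}\hat\chi(-j)z^j\sum_ka_k(z)\bar\zeta_k^{\,j}.
\]
The right-hand side is an element of $\cA$ that depends continuously on $x$ and equals $(1-e^{-nx})\Psi(0)$ at $0$. Moreover $|\Gamma_x(z)|\le\Pi_x(a(z),z)$ on $\bT$. Take $\Gamma=\int_{1/s}^1\Gamma_x\,d\nu(x)$, and note that $\int_{1/s}^1(1-e^{-nx})\,d\nu(x)=\ln s+O(1)$ because $s\le n$.
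\end{proof}

A single family of models now shows that the constant $1/\pi$ in Theorem~\ref{ThmMain} and the factor $2$ in \eqref{EqOpt} are both sharp.

\begin{prop}
\label{PropSharp}
Take equispaced points, $n=\lfloor m/\ln m\rfloor$, $\Psi(z)=1+m((1-z^m)/2)^{1/m}$, and $\cV=\Psi\cP_n$. As $m\to\infty$,
\[
\mu\sim m,\qquad\Eopt\sim2m,\qquad\Elin\ge\Big(\frac1\pi-o(1)\Big)m\ln m .
\]
\end{prop}

\begin{proof}
We have $\Psi\in\cA$, $\Psi(\zeta_k)=1$, and $m\le\Psi(0)\le\|\Psi\|\le m+1$. Bernstein's inequality gives $(1-\pi n/m)\|Q\|\le\max_k|Q(\zeta_k)|$ for $Q\in\cP_n$, so $\mu\le(1+o(1))m$ by \eqref{EqMu}.

A feasible $a$ satisfies the hypothesis of Lemma~\ref{LemScales}(c). Parts (a) and (c), with $s=n$, give $\pi\max_z\|a(z)\|_1\ge|\Gamma(0)|\ge m(\ln n-O(1))$. By \eqref{EqLin}, this proves the bound on $\Elin$.

Next, there are polynomials $q\in\cP_{n+1}$ with $\|q\|\le1$ and $|q(1)-q(0)|=2-o(1)$, for instance Fej\'er means of $(z-b)/(1-bz)$ with $b\uparrow1$ slowly enough. Put $y_k=-q(0)\bar\zeta_k$ and $V_\xi(z)=\Psi(z)(q(\bar\xi z)-q(0))/z$ for $\xi\in\bT$. Then $|V_\xi(\zeta_k)-y_k|=|q(\bar\xi\zeta_k)|\le1$, so $V_\xi\in S(y)$. For any $G\in\cA$,
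\[
\sup_\xi\|V_\xi-G\|\ge\Big|\int\xi\,\big(V_\xi(\xi)-G(\xi)\big)\,d\sigma(\xi)\Big|=\Psi(0)\,|q(1)-q(0)|\ge(2-o(1))m .
\]
By \eqref{EqOpt}, $(2-o(1))m\le\Eopt\le2\mu\le(2+o(1))m$.
\end{proof}

\subsection{Polynomial models}

We now take $\cV=\cP_n$. The relevant parameters are
\[
s=\min\{n,\,m-n+1\},\qquad\alpha=\ln(n/s),\qquad\beta=\ln s,
\]
and one checks that $\alpha=\ln\frac m{m-n+1}+O(1)$. For any $\alpha,\beta\ge0$ and $t\ge2\alpha$, define
\[
M(t,\alpha)=\exp\int\ln\big(t-\alpha|1-w|\big)\,d\sigma(w),
\qquad
\tau(\alpha,\beta)=\min\{t\ge2\alpha:M(t,\alpha)\ge\beta\}.
\]
Both functions are homogeneous of degree one, and $M$ is continuous and increasing in $t$. Superadditivity of geometric means gives $M(t+d,\alpha)\ge M(t,\alpha)+d$ for $d\ge0$. It follows that $\tau(\alpha,\beta)\le2\alpha+\beta$ and that, for $\alpha',d\ge0$,
\begin{equation}
\label{EqStable}
t\ge2\alpha',\quad\alpha'\ge\alpha-d,\quad M(t,\alpha')\ge\beta-d
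\qquad\Longrightarrow\qquad\tau(\alpha,\beta)\le t+3d .
\end{equation}
In particular, $\tau$ is continuous. With $\mathsf G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, the expansion $\ln(2-2\cos x)=-2\sum_{j\ge1}\cos(jx)/j$ shows that
\begin{equation}
\label{EqCatalan}
M(2,1)=\exp\Big(\frac2\pi\int_0^{\pi/2}\ln(2-2\cos x)\,dx\Big)=e^{-4\mathsf G/\pi}=0.3115\ldots
\end{equation}

Part (a) of the next theorem serves as a benchmark for parts (b) and (c). Its constant $2/\pi$ is that of the classical Lebesgue constants, and it also governs interpolation with surplus degree on Chebyshev grids \cite{Yang}. Trapezoidal windows such as the one underlying our kernels are standard in identification \cite{GK}. The additional ingredient here is a modulation by an outer function of $z^m$.

\begin{thm}
\label{ThmPoly}
Let $\cV=\cP_n$ with $1\le n\le m$.
\begin{enumerate}[(a)]
\item For equispaced points, both $\mu$ and $\Eopt$ equal $\frac2\pi\alpha+O(1)$.
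\item For equispaced points, $\Elin=\frac1\pi\tau(\alpha,\beta)+O(1)$.
\item For arbitrary distinct points on $\bT$ and $n$ larger than an absolute constant,
\[
\Elin\ge\frac1\pi\tau(\alpha,\beta)-O(\ln\ln\ln n).
\]
\end{enumerate}
The performances in (a) and (b) are achieved by the explicit algorithms \eqref{EqAlgNL} and \eqref{EqAlgLin}, which do not require the knowledge of $\eps$.
\end{thm}

\begin{proof}
Part (c) is proved in the appendix.

\emph{Upper bounds.} For $g\in\bC$ and $v\in\bT$, and with $\phi(v)=\frac1s\sum_{j=0}^{s-1}v^j$, let
\[
K_g(v)=\sum_{j=0}^{n-1}v^j+\sum_{j=1}^{s-1}\Big(1-\frac js\Big)\big(v^{n-1+j}+(1-g)v^{-j}\big)
=\frac{g+(1-g)\phi(\bar v)-v^n\phi(v)}{1-v}.
\]
Since $n+s-1\le m$, no exponent in the second sum is congruent modulo $m$ to one of $0,\ldots,n-1$. Hence, whatever the value of $g$,
\begin{equation}
\label{EqRepro}
\frac1m\sum_kV(\zeta_k)K_g(z\bar\zeta_k)=V(z)\qquad\text{for }V\in\cP_n,\ z\in\bT.
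\end{equation}
We claim that, for $|g|\le7$,
\begin{equation}
\label{EqLeb}
\frac1m\sum_k|K_g(z\bar\zeta_k)|=\frac1\pi\big(\alpha|1-z^m|+\beta|g|\big)+O(1).
\end{equation}
Write $v=z\bar\zeta_k=e^{i\vartheta}$ with $|\vartheta|\le\pi$. These angles have spacing $2\pi/m$, so
\[
\frac1m\sum_{b<|\vartheta|\le b'}\frac1{|1-v|}=\frac1\pi\ln\frac{b'}b+O(1)\qquad\text{for }1/m\le b\le b'\le\pi .
\]
There are $O(m/n)$ angles with $|\vartheta|\le1/n$, and $K_g=O(n)$, so they contribute $O(1)$. The range $1/n<|\vartheta|\le1/s$ is empty unless $m-n=s-1$. In this range, $\phi(v)=1+O(s|\vartheta|)$ and $v^n=z^m+O(s|\vartheta|)$, so $K_g(v)=(1-z^m)/(1-v)+O(s)$. Its $O(m/s)$ angles contribute $\alpha|1-z^m|/\pi+O(1)$. For $|\vartheta|>1/s$, we have $\phi(v)=O(1/(s|\vartheta|))$, so $K_g(v)=g/(1-v)+O(1/(s\vartheta^2))$, and the contribution is $\beta|g|/\pi+O(1)$. This proves \eqref{EqLeb}.

For (a), let $\Phi_s(v)=\sum_{|j|<s}(1-|j|/s)v^j$ be the Fej\'er kernel. Then $K_0-\Phi_s$ has no negative powers. Choose $V_y\in\cP_n$ minimizing $\|y-\cL V_y\|_\infty$, and output the polynomial
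\begin{equation}
\label{EqAlgNL}
A(y)(z)=V_y(z)+\frac1m\sum_k\big(y_k-V_y(\zeta_k)\big)(K_0-\Phi_s)(z\bar\zeta_k).
\end{equation}
Let $y=\cL F$ with $F\in\cK(1)$, so that $\|y-\cL V_y\|_\infty\le1$. For $z\in\bT$, the numbers $\Phi_s(z\bar\zeta_k)/m$ are nonnegative and sum to $1$. By \eqref{EqRepro}, $A(y)(z)$ is thus within $1$ of $\frac1m\sum_ky_kK_0(z\bar\zeta_k)$. By \eqref{EqRepro} and \eqref{EqLeb}, the latter is within $\frac2\pi\alpha+O(1)$ of $F(z)$.

For (b), put $t=\tau(\alpha,\beta)+1$, and let $g$ be the outer function with
\[
g(0)=1,\qquad|g(w)|=\frac{t-\alpha|1-w|}{M(t,\alpha)}\quad\text{on }\bT .
\]
It belongs to $\cA$ because $\ln|g|$ is Lipschitz on $\bT$. From $M(t,\alpha)\ge M(t,t/2)$ and \eqref{EqCatalan}, we get $\|g\|\le2e^{4\mathsf G/\pi}<7$. Define
\begin{equation}
\label{EqAlgLin}
A(y)=\sum_ky_ka_k,\qquad a_k(z)=\frac1mK_{g(z^m)}(z\bar\zeta_k).
\end{equation}
The negative powers of $z$ in $a_k$ are multiplied by $1-g(z^m)\in z^m\cA$, so $a_k\in\cA$. By \eqref{EqRepro}, $a$ is feasible. Since $M(t,\alpha)\ge\beta$, we have $\alpha|1-w|+\beta|g(w)|\le t$ on $\bT$. By \eqref{EqLeb}, the error is at most $t/\pi+O(1)$.

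\emph{Lower bounds.} Let the points be arbitrary for the moment, let $a$ be feasible, and now put $t=\pi\max_z\|a(z)\|_1$. On $[1/n,1/s]$, consider the measure
\begin{equation}
\label{EqNu}
d\nu'(x)=(1-e^{-nx})e^{-sx/2}\,d\nu(x)=\big(1+O(e^{-nx})+O(sx)\big)\frac{dx}x .
\end{equation}
This measure is zero unless $m-n=s-1$. The three parts of Lemma~\ref{LemScales}, with $\Psi=1$, therefore give $\Gamma\in\cA$ with
\begin{equation}
\label{EqKey}
\int\frac{|\omega(z)|}{|\omega(e^{-x}z)|}\,d\nu'(x)+|\Gamma(z)|\le t\quad\text{on }\bT,
\qquad\Gamma(0)=\beta+O(1).
\end{equation}
For equispaced points, $\omega(u)=1-u^m$. The integral is then at least $\alpha'|1-z^m|$, where $\alpha'=\int(1+e^{-mx})^{-1}d\nu'(x)=\alpha+O(1)$. Thus $t\ge2\alpha'$, and
\[
\ln|\Gamma(0)|\le\int\ln|\Gamma|\,d\sigma\le\ln M(t,\alpha').
\]
By \eqref{EqStable}, $t\ge\tau(\alpha,\beta)-O(1)$, which completes (b). Finally, apply Lemma~\ref{LemScales}(a)--(b) to the optimal weights of (ii) at a point $z$ with $z^m=-1$. This gives $\Eopt\ge\mu\ge\mu(z)\ge2\alpha'/\pi$, which completes (a).
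\end{proof}

Linear algorithms thus keep up with nonlinear ones only until the number of surplus samples reaches a critical power of $n$.

\begin{cor}
Take $\cV=\cP_n$ and equispaced points, and let $n\to\infty$ with $m-n+1=n^{\theta+o(1)}$. If $0\le\theta<1$, then
\[
\frac{\Elin}{\Eopt}\longrightarrow\frac{\tau(1-\theta,\theta)}{2(1-\theta)},
\]
and this limit equals $1$ if and only if $\theta\le1/(1+e^{4\mathsf G/\pi})=0.2375\ldots$ If $\theta\ge1$, the ratio tends to infinity.
\end{cor}

\begin{proof}
For $\theta<1$, we have $(\alpha,\beta)/\ln n\to(1-\theta,\theta)$, and the limit follows from Theorem~\ref{ThmPoly} because $\tau$ is continuous and homogeneous. By \eqref{EqCatalan}, $\tau(1-\theta,\theta)=2(1-\theta)$ if and only if $\theta\le e^{-4\mathsf G/\pi}(1-\theta)$. For $\theta\ge1$, we have $(\alpha,\beta)/\ln n\to(0,1)$, so $\Eopt=o(\ln n)$ while $\Elin\sim\frac1\pi\ln n$.
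\end{proof}

\section{Conclusion}
\label{SecConc}

In the disc algebra, identifying a function is harder than estimating each of its values. The error can grow by a factor that approaches $2$ for general algorithms and is asymptotic to $\frac1\pi\ln m$ for linear ones, and it cannot grow more. Three questions are not settled here.

{\em Linear versus nonlinear identification.} Theorem~\ref{ThmMain} gives the sharp constant for $\Elin/\mu$. For the supremum of $\Elin/\Eopt$, our results give the order $\ln m$, with a leading constant between $1/(2\pi)$ and $1/\pi$.

{\em Choice of frequencies.} We do not know whether the triple logarithm in Theorem~\ref{ThmPoly}(c) can be replaced by a constant.

{\em Computation.} The programs in Theorem~\ref{ThmExact} are convex but infinite-dimensional, and we do not claim that their infima are attained. It would be useful to bound the degree of nearly optimal rational solutions for general $\cV$.

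\section*{Appendix: Proofs of the Deferred Results}

It remains to prove Proposition~\ref{PropConj} and Theorem~\ref{ThmPoly}(c). Below, a density is a function $W\ge0$ on $\bT$ with $\int W\,d\sigma=1$. We write $c_p=\cos(3\pi/(4p))$, and $C_p$ denotes constants that depend only on $p$.

The first step is a variant of the analytic truncations of Bourgain and Kislyakov (see \cite{Bou,Kis}), arranged so that the constant in front of the truncation level tends to $1$ as $p\to\infty$.

\begin{lem}
\label{LemTrunc}
Let $p\ge2$, let $W$ be a density, and let $J:\cH_\infty\to Y$ be a linear map with $\|JF\|_\cL\le\|F\|$ and $\|JF\|_\cL\le D\|F\|_{L_p(W)}$ for all $F$. Then there is a density $W'$ such that
\[
\|JF\|_\cL\le\frac b{c_p}+C_pD\,\big\|(|F|-b)_+\big\|_{L_p(W')}\qquad\text{for all }F\in\cH_\infty,\ b>0 .
\]
\end{lem}

\begin{proof}
Let $\Phi$ be the Herglotz integral of $W^{2/3}$, so that $\Re\Phi>0$ on $\bD$ and $\Re\Phi=W^{2/3}$ on $\bT$. By the theorem of M.~Riesz, $\int|\Phi|^{3/2}d\sigma=O(1)$. Let $W'$ be the density proportional to $|\Phi|^{3/2}$. The function $\Theta=\Phi^{3/(2p)}\in\cH_p$ satisfies $\Re\Theta\ge c_p|\Theta|$ and $W\le|\Theta|^p\le O(1)\,W'$.

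Let $\Xi$ be the Herglotz integral of $(|F|/b-1)_+|\Theta|$. Then $\Theta+\Xi$ has positive real part on $\bD$, so it is outer. On $\bT$,
\[
|\Theta+\Xi|\ge\Re(\Theta+\Xi)\ge c_p|\Theta|\max\{1,|F|/b\}.
\]
Hence $F_0=F\Theta/(\Theta+\Xi)$ belongs to the Smirnov class and has boundary values bounded by $b/c_p$. So $F_0\in\cH_\infty$ and $\|F_0\|\le b/c_p$. Moreover $|F-F_0|\,|\Theta|\le b\,|\Xi|/c_p$ on $\bT$. Using the theorem of M.~Riesz again,
\[
\|F-F_0\|_{L_p(W)}\le\frac b{c_p}\|\Xi\|_p\le C_p\big\|(|F|-b)_+\big\|_{L_p(W')}.
\]
Now apply the first hypothesis to $F_0$ and the second one to $F-F_0$.
\end{proof}

We combine this lemma with Zygmund's exponential estimate for conjugate functions and with the good-$\lambda$ method of Burkholder and Gundy (see \cite{Bur}).

\begin{proof}[Proof of Proposition~\ref{PropConj}]
\emph{Step 1: domination of the norm of $Y$.} We use two classical facts \cite[Theorems 4.17 and 2.12]{DJT}. The identity of an $m$-dimensional normed space has $2$-summing norm $\sqrt m$. An operator of $2$-summing norm $D$ on a subspace of $C(\bT)$ is dominated by $D$ times the $L_2$-norm of some probability measure on $\bT$. Since $\cL:\cA\to Y$ is a contraction, there is thus a probability measure $\pi_0$ with $\|\cL F\|_\cL\le\sqrt m\,\|F\|_{L_2(\pi_0)}$ for all $F\in\cA$.

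Fix $0<r<1$, and define $JF=\cL(F(r\,\cdot))$ on $\cH_\infty$. Then $\|JF\|_\cL\le\|F\|$. As $|F(r\,\cdot)|^2\le P_r*|F|^2$, we also have $\|JF\|_\cL\le\sqrt m\,\|F\|_{L_2(W_0)}$ for the density $W_0=P_r*\pi_0$. Apply Lemma~\ref{LemTrunc} with exponent $2$, and call the new density $W_1$. Using $(|F|-b)_+^2\le b^{2-p}|F|^p$ with $b=m^{1/p}\|F\|_{L_p(W_1)}$, we obtain $\|JF\|_\cL\le O(1)\,m^{1/p}\|F\|_{L_p(W_1)}$. A second application of the lemma, with exponent $p$, gives a density $W$ such that
\begin{equation}
\label{EqDom}
\big(\|JF\|_\cL-b/c_p\big)_+^p\le C_p\,m\int(|F|-b)_+^p\,W\,d\sigma\qquad\text{for all }F\in\cH_\infty,\ b>0.
\end{equation}

\emph{Step 2: an estimate between stopping times.} Let $K$ be a trigonometric polynomial with coefficients in $\cA$, and extend $K$ and its conjugate $\tilde K$ harmonically to $\overline\bD$. Let $(z_t)_{0\le t\le\infty}$ be planar Brownian motion started at $0$ and stopped on $\bT$. Then $X_t=K(z_t)$ and $\tilde X_t=\tilde K(z_t)$ are bounded continuous martingales in a finite-dimensional subspace of $\cA$, and $\tilde X_0=0$. Assume that $m\ge2$, and set
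\[
X^*=\max_t\|X_t\|,\qquad R^*=\max_t\|J\tilde X_t\|_\cL,\qquad\gamma=\frac{2\ln m}{\pi c_p^3}.
\]
For $\lambda>0$, define the stopping times
\begin{align*}
S&=\inf\{t:\|J\tilde X_t\|_\cL\ge\gamma\lambda/p\},\\
T&=\inf\{t\ge S:\|J\tilde X_t\|_\cL\ge(1+2/p)\gamma\lambda\ \text{ or }\ \|X_t\|\ge\lambda\},
\end{align*}
with $\inf\emptyset=\infty$, and put $\Delta=\tilde X_T-\tilde X_S\in\cA$. The event $I=\{S<\infty,\ \|X_S\|<\lambda\}$ is determined at time $S$, and on it $\|X_t\|\le\lambda$ for $S\le t\le T$.

Fix $\xi\in\bT$ and a real $\vartheta$. The functions $u(z)=\Re(e^{i\vartheta}K(z)(\xi))$ and $v(z)=\Re(e^{i\vartheta}\tilde K(z)(\xi))$ are harmonic conjugates. With $\kappa=\pi c_p/(2\lambda)$, the function $e^{\kappa v}\cos(\kappa u)$ is therefore harmonic and bounded. On $I$, we have $\cos(\kappa u(z_T))\ge\cos(\pi c_p/2)>0$. Optional stopping gives
\[
\cos(\pi c_p/2)\,\bE\big[1_Ie^{\kappa(v(z_T)-v(z_S))}\big]\le\bE\big[1_I\cos(\kappa u(z_S))\big]\le\bP(I).
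\]
Sum over $\vartheta=j\pi/p$, $0\le j<2p$. One of these angles satisfies $\Re(e^{i\vartheta}\Delta(\xi))\ge c_p|\Delta(\xi)|$, so
\[
\bE\big[1_Ie^{\kappa c_p|\Delta(\xi)|}\big]\le C_p\,\bP(I).
\]
Take $b=c_p\gamma\lambda$, so that $e^{\kappa c_pb}=m$. Then $(|\Delta(\xi)|-b)_+^p\le C_p\lambda^pm^{-1}e^{\kappa c_p|\Delta(\xi)|}$. Applying \eqref{EqDom} to $\Delta$ and using Fubini's theorem, we find
\begin{equation}
\label{EqLocal}
\bE\big[1_I(\|J\Delta\|_\cL-\gamma\lambda)_+^p\big]\le C_p\lambda^p\,\bP(I)\le C_p\lambda^p\,\bP(R^*\ge\gamma\lambda/p).
\end{equation}

\emph{Step 3: conclusion.} If $R^*\ge(1+2/p)\gamma\lambda$ and $X^*<\lambda$, then $I$ occurs and $\|J\Delta\|_\cL\ge(1+1/p)\gamma\lambda$. By \eqref{EqLocal} and Markov's inequality,
\[
\bP\big(R^*\ge(1+2/p)\gamma\lambda\big)\le\bP(X^*\ge\lambda)+C_p\gamma^{-p}\,\bP(R^*\ge\gamma\lambda/p).
\]
Integration against $p\lambda^{p-1}d\lambda$ yields
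\[
\big((1+2/p)^{-p}-C_p\gamma^{-p}\big)\,\bE[(R^*)^p]\le\gamma^p\,\bE[(X^*)^p].
\]
For $m\ge m_0(p)$, the first factor is at least $(1+3/p)^{-p}$. Since $z_\infty$ has law $\sigma$, Doob's inequality gives
\[
\|J\tilde K\|_{L_p(Y)}\le\|R^*\|_p\le\Big(1+\frac3p\Big)\gamma\,\|X^*\|_p\le\frac{p+3}{p-1}\,\gamma\,\|K\|_{L_p(\cA)}.
\]
Neither $m_0(p)$ nor this bound depends on $r$, so we may let $r\to1$ and replace $J$ by $\cL$. By density, the conjugate of $\cL K$ obeys the same bound for every $K\in L_p(\bT;\cA)$. Finally, for any $\delta>0$, every simple function $k:\bT\to Y$ can be written as $\cL K$ with $\|K(z)\|\le(1+\delta)\|k(z)\|_\cL$ for all $z$. Hence $h_p(Y)\le\frac{p+3}{p-1}\gamma$.
\end{proof}

For arbitrary points, we compare $\omega$, divided by a local amplitude, with the function $1+w$. The contour shift used to control the phase is similar in spirit to one in \cite{Tao}.

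\begin{proof}[Proof of Theorem~\ref{ThmPoly}(c)]
Let $a$ be feasible, and let $t$ and $\Gamma$ be as in \eqref{EqKey}. Feasibility implies $t\ge\pi$. We may assume that $t\le2\ln n$, because $\tau(\alpha,\beta)\le2\alpha+\beta\le2\ln n$. Put $L=4\ln\ln n$ and $\rho=e^{-L/n}$. We must show that $t\ge\tau(\alpha,\beta)-O(\ln L)$.

If $\alpha\le2\ln L$, this follows from $t\ge|\Gamma(0)|=\beta+O(1)$. Assume that $\alpha>2\ln L$. For large $n$, we then have $m-n=s-1$ and $2L/n<1/s$. By \eqref{EqNu},
\[
\alpha':=\nu'([2L/n,1/s])=\alpha-\ln L+O(1),\qquad1\le\alpha'\le\ln n .
\]
With the branch $\log\omega(0)=0$ on $\bD$, define
\[
\Omega(u)=\exp\Big(\frac1{\alpha'}\int_{2L/n}^{1/s}\log\omega(e^{-x}u)\,d\nu'(x)\Big),\qquad h=\frac\omega\Omega .
\]
Both functions are analytic for $|u|<\rho^{-2}$, and $h(0)=1$. The inequality between arithmetic and geometric means turns \eqref{EqKey} into
\begin{equation}
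\label{EqKey2}
\alpha'|h|+|\Gamma|\le t\quad\text{on }\bT .
\end{equation}
In particular $\|h\|\le t$. On $\bT$, we have $\omega(z)=cz^m\overline{\omega(z)}$ with $c=\prod_k(-\bar\zeta_k)$. The function
\[
B(u)=c\,u^m\,\overline{\Omega(1/\bar u)}\big/\Omega(u)
\]
is analytic for $\rho^2<|u|<\rho^{-2}$, and on $\bT$ it satisfies $|B|=1$ and $h=B\bar h$.

We next show that $B$ is small on the circle $|u|=\rho$. For $0<x\le1$ and $v\in\bT$, one has $|1-v|P_{e^{-x}}(v)\le\cosh(x/2)\le2$, so $\Pi_x(a(z),z)\le2t/\pi$. Lemma~\ref{LemScales}(b) with $x=2L/n$ then gives $|\omega(u)|\le2t\,|\omega(\rho^2u)|$ on $\bT$, and hence on $\overline\bD$ by the maximum principle. For $|u|=\rho$, we have $1/\bar u=u/\rho^2$, so $|\Omega(1/\bar u)|\le2t\,|\Omega(u)|$ and
\[
|B(u)|\le2t\rho^m\le\delta:=4(\ln n)^{-3}.
\]
Moving the integrals from $\bT$ to this circle, we obtain
\[
\Big|\int B^j\,d\sigma\Big|\le\delta^j,\qquad\Big|\int hB^j\,d\sigma\Big|\le t\delta^j\qquad\text{for }j\ge1.
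\]
In addition, $\int h\,d\sigma=1$ and $\int h\bar B^{j+1}d\sigma=\overline{\int hB^j\,d\sigma}$ for $j\ge0$. These relations control all the Fourier coefficients of the images of $\sigma$ and of $h\sigma$ under $B:\bT\to\bT$. The two images therefore have continuous densities
\[
d_0(w)=1+O(\delta),\qquad d_1(w)=1+w+O(t\delta).
\]
So the conditional expectation of $h$ given $B=w$ is $h_0(w)=d_1(w)/d_0(w)=1+w+O(t\delta)$. For large $n$, it satisfies $\alpha'|h_0(w)-(1+w)|\le1$, and also $\alpha'|h_0|\le t$ by \eqref{EqKey2}. It follows that $1\le t+2-\alpha'|1+w|\le t+2$ on $\bT$.

The function $\xi\mapsto\ln(t+1-\alpha'|\xi|)$ is concave on the disc $\alpha'|\xi|\le t$. By \eqref{EqKey2} and the conditional Jensen inequality,
\begin{align*}
\ln|\Gamma(0)|&\le\int\ln(t+1-\alpha'|h|)\,d\sigma\le\int\ln\big(t+2-\alpha'|1+w|\big)\,d_0(w)\,d\sigma(w)\\
&\le\ln M(t+2,\alpha')+O(\delta\ln(t+2)).
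\end{align*}
Since $M(t+2,\alpha')\le t+2=O(\ln n)$, we conclude that $M(t+2,\alpha')\ge|\Gamma(0)|-O(1)\ge\beta-O(1)$. As $t+2\ge2\alpha'$ and $\alpha'\ge\alpha-O(\ln L)$, \eqref{EqStable} yields $\tau(\alpha,\beta)\le t+O(\ln L)$, as required.
\end{proof}

\end{document}
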